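# Beyond One Orthogonal Block: Minimum-Variance Features for the Bessel Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal random features with unit frequencies are unbiased for a Bessel kernel. When more frequencies than dimensions are needed, one stacks independent blocks. We ask what should be used instead, allowing every unbiased feature map to compete, trigonometric or not. We show that any such map obeys Delsarte's inequalities for spherical codes. This determines the minimum variance exactly, on an interval of distances whose length is linear in the dimension, whenever a tight antipodal spherical design exists. The optimal maps include one orthogonal block, all regular polygons with an even number of vertices, and the shortest vectors of the $E_8$ and Leech lattices. For other numbers of features we give an explicit lower bound, which stacked blocks meet within a factor $2+o(1)$ at all subquadratic widths. We also construct a map, wider than one block, whose variance at short distances is smaller than that of every Fourier feature map of the same width.

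## 1 Introduction

Random features replace a kernel on $\mathbb R^d$ by an inner product $\tilde k(x,y)=\phi(x)^\top\phi(y)$ of random vectors of moderate length (Rahimi & Recht, 2007). The usual constructions use a sine and a cosine for each of $p$ frequencies, so that $\phi(x)\in\mathbb R^{2p}$ and

$$\tilde k(x,y)=\sum_{i=1}^p\alpha_i\cos\big(w_i^\top(x-y)\big),\qquad \alpha_i\ge0. \tag{1}$$

We call this a *Fourier map*, whatever the joint law of the weights and frequencies.

Orthogonal random features (ORF) were introduced by Yu et al. (2016). In the version studied by Demni & Kadri (2024), the weights are equal and the frequencies are columns of a Haar orthogonal matrix. Demni and Kadri identified the mean as a normalized Bessel function, computed the variance, and compared it with that of independent Gaussian frequencies. Only $d$ frequencies can be orthogonal, so for $p>d$ one concatenates independent blocks. This raises the question that we study: *among all unbiased feature maps of the Bessel kernel with $2p\ge2d$ coordinates, which has the least variance at a given distance?*

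Earlier work on optimal variance fixes the form of the features and optimizes their sampling. Rowland et al. (2018) and Reid et al. (2023; 2025) optimize couplings of the frequencies, and Munkhoeva et al. (2018) use randomly rotated cubature rules. Lower bounds for arbitrary maps, such as the rank argument of Mahabadi et al. (2026) for the Gaussian kernel, concern the order of magnitude of the number of features. They give neither the constant nor the dependence on the distance.

For equally weighted Fourier maps, our question is an energy minimization problem on the sphere. The tool for such problems is the linear programming method of Delsarte et al. (1977), Yudin (1993) and Cohn & Kumar (2007). A general feature map supplies no point configuration to which this method could be applied. Our starting point is that unbiasedness for the Bessel kernel forces $\Delta\phi=-\phi$, and that this equation is enough to recover the method. Our contributions are as follows.

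- We show that the variance of any feature map is governed by a measure on $[-1,1]$ satisfying Delsarte's inequalities.
- We prove that a randomly rotated tight design of odd strength at least three has exactly the least variance among all maps of its width. We also prove a converse.
- We give a lower bound for every width, in terms of a sum of Bernoulli variables indexed by the zeros of the Bessel function.
- We show that Fourier maps can be strictly suboptimal when $p>d$. The preceding results therefore cannot be obtained by a general reduction to (1).

Section 2 fixes the setting, Section 3 states the results, and Section 4 lists the optimal maps. Complete proofs are in the appendices.

## 2 Notation and preliminaries

Let $d\ge2$ and $\nu=d/2-1$. Integrals over $S^{d-1}$ refer to the uniform probability measure. The normalized Bessel function is

$$j_\nu(z)=\sum_{n\ge0}\frac{(-z^2/4)^n}{n!\,(\nu+1)_n},$$

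where $(\cdot)_n$ is the rising factorial. It satisfies $j_\nu(\|x\|)=\int_{S^{d-1}}e^{iw^\top x}dw$. Denote its positive zeros by $a_{d,1}<a_{d,2}<\cdots$. Then (Watson, 1944, Chapter XV)

$$j_\nu(z)=\prod_{i\ge1}\Big(1-\frac{z^2}{a_{d,i}^2}\Big),\qquad \sum_{i\ge1}\frac1{a_{d,i}^2}=\frac1{2d},\qquad a_{d,1}^2>\frac{d^2}4-1. \tag{2}$$

A *feature map of width $m$* is any family $(\phi(x))_{x\in\mathbb R^d}$ of square-integrable random vectors in $\mathbb R^m$ such that

$$\mathbb E[\phi(x)^\top\phi(y)]=j_\nu(\|x-y\|)\qquad\text{for all }x,y.$$

We assume no invariance, normalization or regularity. Since a map can be tuned to one pair of points, we measure it by

$$V_\phi(z)=\sup_{\|x-y\|=z}V\big[\phi(x)^\top\phi(y)\big]\in[0,\infty].$$

Let $h_l$ be the dimension of the space of spherical harmonics of degree $l$, and let $P_l$ be the corresponding Gegenbauer polynomial, with $P_l(1)=1$. We call a polynomial $f=\sum_l f_lP_l$ *positive definite* if $f_l\ge0$ for all $l\ge0$. Such polynomials are closed under multiplication, and $P_1(\tau)=\tau$ is one of them.

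Let $\sigma_n$ be the $n$-th moment of one coordinate of a uniform unit vector. The odd moments vanish, and

$$\sigma_{2q}=\frac{1\cdot3\cdots(2q-1)}{d(d+2)\cdots(d+2q-2)}.$$

The following function will be used throughout:

$$G_z(\tau)=j_\nu\big(z\sqrt{2-2\tau}\big)=\sum_{n\ge0}c_n\tau^n,\qquad c_n=\frac{(z^2/2)^n}{n!\,(\nu+1)_n}\,j_{\nu+n}(\sqrt2z). \tag{3}$$

The coefficients are obtained by termwise differentiation. Averaging $G_z(u^\top v)$ over independent uniform unit vectors gives $j_\nu(z)^2=\sum_nc_n\sigma_n$.

For a finite set $X\subset S^{d-1}$, let $\rho_X$ be the law of $u^\top v$ for $u,v$ independent and uniform in $X$. If $O$ is a Haar orthogonal $d\times d$ matrix and $z=\|x-y\|$, then expanding the square gives

$$\mathbb E\Big|\frac1{|X|}\sum_{u\in X}e^{iu^\top O(x-y)}\Big|^2=\int G_z\,d\rho_X. \tag{4}$$

When $X=\{\pm u_1,\dots,\pm u_p\}$, let $\phi_X$ be the Fourier map with weights $1/p$ and frequencies $O^\top u_i$. It has width $2p$ and variance

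$$V_X(z)=\int G_z\,d\rho_X-j_\nu(z)^2. \tag{5}$$

A full block of ORF corresponds to $X=\{\pm e_1,\dots,\pm e_d\}$. We recall its variance.

**Theorem 1 (Variance of stacked ORF).** *With $p=bd$ frequencies taken from $b$ independent blocks,*

$$V_{ORF}(z)=\frac1p\Big\{\frac{1+j_\nu(2z)}2+(d-1)j_\nu(\sqrt2z)-d\,j_\nu(z)^2\Big\}.$$

*Proof.* Divide by $b$ the one-block formula of Demni & Kadri (2024). ∎

The set $X$ is a *design of strength $s$* if every polynomial of degree at most $s$ has the same average on $X$ as on the sphere. Put

$$C_r=h_rP_r+h_{r-2}P_{r-2}+\cdots.$$

The $C_r$ are orthogonal for the weight $(1-\tau^2)^{(d-1)/2}$. By Delsarte et al. (1977, Theorem 5.12), a design of strength $2r+1$ has at least $2\binom{d+r-1}{r}$ points. In case of equality it is called *tight*. A tight design of this strength is antipodal, and every inner product between two distinct points is either $-1$ or a zero of $C_r$.

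## 3 Main results

We first show that formula (5) has a counterpart for every feature map.

**Theorem 2 (Variance of an arbitrary feature map).** *Let $\phi$ have width $m$, and suppose that $V_\phi(z_0)<\infty$ for some $z_0$ with $j_\nu(z_0)\ne0$. There is a finite positive measure $\rho$ on $[-1,1]$ such that*

$$\rho(\{1\})\ge\frac1m,\qquad \rho([-1,1])\ge1,\qquad \int P_l\,d\rho\ge0\quad(l\ge1), \tag{6}$$

*and, for every $z\ge0$,*

$$V_\phi(z)\ge\int G_z\,d\rho-j_\nu(z)^2.$$

*Equality holds if the variance of $\tilde k(x,y)$ depends only on $\|x-y\|$.*

*Sketch of proof.* The frequencies of $\phi$ lie on the unit sphere, so those of $\phi\phi^\top$ lie in the ball of radius two. We take the power spectrum of $\phi\phi^\top$ and push it forward by $\xi\mapsto1-\|\xi\|^2/2$. The width forces an atom at $\xi=0$. Each Gegenbauer moment turns out to be an average of squares $(\phi^\top Y(\partial)\phi)^2$, with $Y$ harmonic. See Appendix A. ∎

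The conditions (6) are Delsarte's constraints on a code with $m$ points, except that the total mass may exceed one. In particular, suppose that $j_\nu(z)\neq0$ and that $f$ is positive definite with $f\le G_z$ on $[-1,1]$. Then every map of width $m$ satisfies

$$V_\phi(z)\ge f_0+\frac{1-f(1)}m-j_\nu(z)^2. \tag{7}$$

Indeed, there is nothing to prove if $V_\phi(z)=\infty$. Otherwise $\int f\,d\rho\ge f_0$ and $\int(G_z-f)\,d\rho\ge(1-f(1))/m$. A suitable choice of $f$ gives our main result.

**Theorem 3 (Exact minimum variance).** *Let $X\subset S^{d-1}$ be a tight design of strength $2r+1$, with $r\ge1$. Every feature map $\phi$ of width at most $|X|$ satisfies*

$$V_\phi(z)\ge V_X(z)\qquad\text{for all }z\in\big[0,\,a_{d,1}/\sqrt2\,\big].$$

*Sketch of proof.* Following Yudin (1993) and Cohn & Kumar (2007), we interpolate $G_z$ at the inner products of $X$. The argument of Cohn and Kumar requires $G_z$ and all its derivatives to be nonnegative on $[-1,1]$, which holds only for $z\le a_{d,1}/2$. To reach $a_{d,1}/\sqrt2$, we interpolate in the variable $\tau^2$ and prove a monotonicity property of the tails of the series (3). See Appendix B. ∎

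A single map is thus optimal at all these distances simultaneously. The interval is the one on which Demni and Kadri prove that two orthogonal features have nonpositive covariance.

For $r=1$, its length is asymptotically sharp. If $\sqrt2z$ lies between $a_{d+4,1}$ and $a_{d+4,2}$, then $c_2<0$. Replacing $\pm e_2$ by $\pm(\varepsilon e_1+\sqrt{1-\varepsilon^2}\,e_2)$ changes (5) by $2c_2\varepsilon^2/d^2+O(\varepsilon^4)$, so ORF is no longer optimal there. Moreover, $a_{d+4,1}/a_{d,1}\to1$ as $d\to\infty$.

The widths in Theorem 3 also have an intrinsic meaning for feature maps.

**Proposition 4.** *Let $r\ge1$. If $\phi$ has width $m$ and $V_\phi(z)=o(z^{4r+2})$ as $z\to0$, then $m\ge2\binom{d+r-1}r$. Such a map with $m=2\binom{d+r-1}r$ exists if and only if $S^{d-1}$ carries a tight design of strength $2r+1$.*

*Sketch of proof.* The hypothesis makes the inner products of the low-order derivatives of $\phi$ deterministic. At the minimal width, these derivatives define commuting symmetric matrices, whose joint eigenvalues give the design. See Appendix C. ∎

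We now consider arbitrary widths. For $z\le a_{d,1}/\sqrt2$, the product in (2) shows that $G_z$ is a probability generating function. More precisely, $c_n=\mathbb P(N_z=n)$, where $N_z$ is a sum of independent Bernoulli variables with parameters $2z^2/a_{d,i}^2$, $i\ge1$. By (2) again, $\mathbb E N_z=z^2/d$.

**Theorem 5 (Lower bound at every width).** *For every feature map of width $m$, every integer $q\ge1$ and every $z\in[0,a_{d,1}/\sqrt2]$,*

$$V_\phi(z)\ge\Big(\frac1m-\sigma_{2q}\Big)\,\mathbb P(N_z\ge2q). \tag{8}$$

*If $m=2p$ and $p$ is a multiple of $d$, then on the same interval*

$$V_\phi(z)\ge\Big(\frac12-\frac{3p}{d(d+2)}\Big)V_{ORF}(z). \tag{9}$$

*Sketch of proof.* Apply (7) to a Taylor polynomial of $G_z$. See Appendix D. ∎

When $p=o(d^2)$, no construction can therefore improve on stacked ORF by more than a factor $2+o(1)$. More generally, let $d\to\infty$ with $z^2/d\to t>0$, so that the kernel tends to $e^{-t/2}$. The Bernoulli parameters are then $O(1/d)$, and $N_z$ converges to a Poisson variable. For fixed $q$ and $m=o(d^q)$, we obtain

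$$\liminf\ mV_\phi(z)\ \ge\ e^{-t}\sum_{n\ge2q}\frac{t^n}{n!}.$$

In this regime, no feature map of polynomial width improves on the Monte Carlo order $1/m$.

All the optimizers in Theorem 3 are Fourier maps. We finish by showing that this cannot be true at every width. For $u\in\mathbb R^3$, put $v=u/\sqrt3$ and define $\psi_\theta(u)\in\mathbb C^4=\mathbb R^8$ by

$$\psi_\theta(u)=\frac1{\sqrt2}\Big(\cos(v_3+\theta)\big(e^{i\sqrt2v_1},e^{i\sqrt2v_2}\big),\ \sin(v_3+\theta)\big(e^{i(v_1+v_2)},e^{i(v_1-v_2)}\big)\Big).$$

Suppose that $3$ divides $d$. Cut $Ox$ into $d/3$ triples, apply $\psi_\theta$ to each with an independent uniform phase $\theta$, and multiply the concatenation by $\sqrt{3/d}$. Let $\phi^\star$ consist of $b$ independent copies of this map, multiplied by $b^{-1/2}$.

**Theorem 6 (Beating all Fourier maps).** *The map $\phi^\star$ is a feature map of width $2p$, where $p=4bd/3$. Every unbiased Fourier map $\phi$ with $p$ frequencies satisfies*

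$$V_{\phi^\star}(z)<V_\phi(z)\qquad\text{whenever}\quad 0<z^2\le\frac{3d}4\Big(1-\frac{324(b-1)}{d+2}\Big).$$

*For $d=3$ and $p=4$, the ratio of $V_{\phi^\star}(z)$ to the infimum of $V_\phi(z)$ over these Fourier maps tends to $19/24$ as $z\to0$.*

*Sketch of proof.* The measure $\rho$ of a Fourier map is symmetric. That of $\psi_\theta$ is the average of the measures of a cube and of a square antiprism. The antiprism is not antipodal, and its fourth moment is smaller than any Fourier map of this width allows. See Appendix E. ∎

Up to scale, $\psi_\theta$ is a flat minimal immersion into a sphere. Such immersions are studied by Bryant (1985) and Lv et al. (2025), and we claim no novelty for the immersion itself.

## 4 Illustrations

The table lists the known tight designs of odd strength at least three (see Cohn & Kumar, 2007, Table 1). The last column gives the inner products other than $\pm1$ with a fixed point of $X$, with multiplicities in parentheses. Each line, inserted into (5), gives the exact minimum variance over all feature maps of that width, on the interval of Theorem 3.

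| $d$ | Width | $r$ | Design | Inner products |
|---|---|---|---|---|
| any | $2d$ | 1 | one ORF block | $0\ (2d-2)$ |
| 2 | $2p$ | $p-1$ | regular polygon | $\cos(i\pi/p)$, $0<i<p$ (2 each) |
| 3 | 12 | 2 | icosahedron | $\pm1/\sqrt5$ (5 each) |
| 7 | 56 | 2 | 28 equiangular lines | $\pm1/3$ (27 each) |
| 8 | 240 | 3 | $E_8$ roots | $\pm1/2$ (56 each), $0$ (126) |
| 23 | 552 | 2 | 276 equiangular lines | $\pm1/5$ (275 each) |
| 23 | 4600 | 3 | neighbours of a Leech vector | $\pm1/3$ (891 each), $0$ (2816) |
| 24 | 196560 | 5 | Leech minimal vectors | $\pm1/2$ (4600 each), $\pm1/4$ (47104 each), $0$ (93150) |

In the plane, the problem is solved for every $p\ge2$. By the addition formula (13) below, the minimum is $2\sum_{n\ge1}J_{2np}(z)^2$, where $J$ is the ordinary Bessel function.

In dimension eight, with 240 coordinates and $z\le4.5$, the minimum is

$$\frac{1+56j_3(z)+126j_3(\sqrt2z)+56j_3(\sqrt3z)+j_3(2z)}{240}-j_3(z)^2.$$

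This is $O(z^{16})$ near zero. Fifteen independent ORF blocks have the same width and a variance of order $z^8$.

## 5 Conclusion

Unbiasedness for the Bessel kernel makes every feature map satisfy the linear programming constraints of a spherical code. This determines the minimum variance at the widths of tight designs of odd strength, of which one ORF block is the simplest case. At the other widths we have not determined the minimum. Theorems 5 and 6 bound it from both sides, and the gain that we prove over Fourier maps is only about one percent in high dimension. Our lower bounds use the Helmholtz equation, and we do not claim them for the Gaussian kernel.

## A Proof of Theorem 2

**Linear identities.** By unbiasedness, $\phi(x)\mapsto(w\mapsto e^{iw^\top x})$ extends to a real-linear isometry from the closed span of the $\phi(x)$ in $L^2(\Omega;\mathbb R^m)$ into $L^2(S^{d-1};\mathbb C)$. Hence $\phi$ is smooth as an $L^2$-valued function, and it inherits the linear identities of unit-frequency plane waves. We fix a jointly measurable version. First,

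$$\Delta\phi=-\phi,\qquad \phi=\chi*\phi \tag{10}$$

for every real radial Schwartz function $\chi$ whose Fourier transform equals one on $S^{d-1}$.

Second, let $Y$ be a real homogeneous harmonic polynomial of degree $l$. The Funk–Hecke formula reads

$$\int_{S^{d-1}} e^{izw^\top u}Y(u)\,du=i^l\lambda_l(z)Y(w),\qquad \lambda_l(z)=\frac{(z/2)^l}{(\nu+1)_l}\,j_{\nu+l}(z).$$

It gives $\int_{S^{d-1}}\phi(x+zu)Y(u)\,du=\lambda_l(z)Y(\partial)\phi(x)$. Apply Parseval's identity to $u\mapsto\tilde k(x,x+zu)$ and take expectations. We obtain, in $[0,\infty]$,

$$\int_{S^{d-1}}\mathbb E\,\tilde k(x,x+zu)^2du=\sum_{l\ge0}\lambda_l(z)^2\beta_l(x),\qquad \beta_l(x)=\sum_Y\mathbb E\big(\phi(x)^\top Y(\partial)\phi(x)\big)^2, \tag{11}$$

where $Y$ runs over an orthonormal basis of the harmonics of degree $l$. Note that $\lambda_0=j_\nu$ and $\beta_0(x)=\mathbb E\|\phi(x)\|^4\ge1$.

**Regularity.** At $z=z_0$, the term $l=0$ of (11) shows that $\phi$ is bounded in $L^4$. By (10) and Minkowski's inequality, $\phi$ is smooth in $L^4$, and each of its derivatives is bounded uniformly in $x$. Thus $\Phi(x)=\phi(x)\phi(x)^\top$ is a bounded Lipschitz function with values in the Hilbert space $L^2(\Omega;\mathbb R^{m\times m})$, and

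$$\mathbb E\,\tilde k(x,y)^2=\langle\Phi(x),\Phi(y)\rangle.$$

**The measure and its atom.** Let $M_x$ denote the limit of the averages over the balls $\|x\|\le n$ along a fixed free ultrafilter. It is a positive, translation-invariant linear functional on bounded continuous functions, and $M_x1=1$. Set

$$K(u)=M_x\langle\Phi(x),\Phi(x+u)\rangle.$$

The expression being averaged is bounded and Lipschitz in $u$, uniformly in $x$. So $K$ is continuous, and $M_x$ commutes with integration in $u$ against any finite measure.

The matrix $\bar\Phi=M_x\mathbb E\Phi(x)$ has trace one, hence $\|\bar\Phi\|_F^2\ge1/m$. By translation invariance,

$$K(u)-\|\bar\Phi\|_F^2=M_x\langle\Phi(x)-\bar\Phi,\ \Phi(x+u)-\bar\Phi\rangle$$

is a positive definite function on $\mathbb R^d$. Bochner's theorem gives $K(u)=\int e^{i\xi^\top u}d\mu(\xi)$ for a finite positive measure $\mu$ with $\mu(\{0\})\ge1/m$.

**The support.** Let $g$ be a Schwartz function whose Fourier transform vanishes on $\{\|\xi\|\le2+2\varepsilon\}$. Choose $\chi$ in (10) with Fourier transform supported in $\{\|\xi\|\le1+\varepsilon\}$. By Fubini's theorem,

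$$\int\Phi(x+u)g(u)\,du=\iint\phi(y)\phi(y')^\top\Big[\int\chi(x+u-y)\chi(x+u-y')g(u)\,du\Big]dy\,dy'.$$

The bracket vanishes, because a product of two translates of $\chi$ has its spectrum in the ball of radius $2+2\varepsilon$. Therefore $\int Kg=0$. Since $g$ and $\varepsilon$ are arbitrary, $\mu$ is supported in $\{\|\xi\|\le2\}$.

Let $\rho$ be the image of $\mu$ under $\xi\mapsto1-\|\xi\|^2/2$. It is carried by $[-1,1]$ and satisfies $\rho(\{1\})\ge1/m$. Averaging $K$ over the sphere of radius $z$ gives

$$\int G_z\,d\rho=M_x\int_{S^{d-1}}\mathbb E\,\tilde k(x,x+zu)^2du\ \le\ V_\phi(z)+j_\nu(z)^2, \tag{12}$$

with equality when the variance depends only on the distance.

**Delsarte's inequalities.** Parseval's identity for two plane waves on the sphere is Gegenbauer's addition formula

$$G_z(\tau)=\sum_{l\ge0}h_l\,\lambda_l(z)^2P_l(\tau). \tag{13}$$

Fix $L$ and let $z\to0$. Since $|\lambda_l(z)|\le(z/2)^l/l!$, the terms $l>L$ of (13) sum to $O(z^{2L+2})$, uniformly in $\tau\in[-1,1]$.

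The terms $l>L$ of (11) sum to the mean squared distance from $u\mapsto\tilde k(x,x+zu)$ to the polynomials of degree at most $L$. By Taylor's formula for $\phi$ in $L^4$, this is also $O(z^{2L+2})$, uniformly in $x$. The equality in (12) now yields

$$\sum_{l\le L}\lambda_l(z)^2\Big(h_l\int P_l\,d\rho-M_x\beta_l(x)\Big)=O(z^{2L+2}).$$

As $\lambda_l(z)^2$ has exact order $z^{2l}$, all the coefficients vanish. Hence $h_l\int P_l\,d\rho=M_x\beta_l(x)$. This is nonnegative for every $l$, and at least one for $l=0$. ∎

## B Proof of Theorem 3

Throughout, $0\le z\le a_{d,1}/\sqrt2$. Thus $j_\nu(z)>0$, and (2) gives $c_n\ge0$ and $\sum_nc_n=1$. Put

$$R_n(\tau)=\sum_{i\ge0}c_{n+i}\tau^i.$$

**Lemma 7.** *For $n\ge2$, the function $R_n$ is nonnegative and nondecreasing on $\mathbb R$.*

*Proof.* Termwise integration gives Sonine's formula in the form

$$c_n=\frac{(z^2/2)^n}{n!\,(n-1)!}\int_0^1s^{n-1}(1-s)^\nu G_z(s)\,ds,\qquad n\ge1.$$

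Consequently,

$$R_n(\tau)=\frac{(z^2/2)^n}{n!\,(n-1)!}\int_0^1s^{n-1}(1-s)^\nu G_z(s)\ {}_1F_2\big(1;n,n+1;sz^2\tau/2\big)\,ds.$$

Here $G_z\ge0$ on $[0,1]$. The derivative of ${}_1F_2(1;n,n+1;\cdot)$ is a positive multiple of ${}_1F_2(2;n+1,n+2;\cdot)$. It remains to show that these two functions are nonnegative on $\mathbb R$.

We reduce them to squares of Bessel functions, in the manner of Gasper (1975). By Watson (1944, §5.4),

$${}_1F_2\big(\alpha;\alpha+\tfrac12,2\alpha;-x^2\big)=j_{\alpha-1/2}(x)^2.$$

Hence ${}_1F_2(1;\frac32,2;\cdot)$ and ${}_1F_2(2;\frac52,4;\cdot)$ are nonnegative on the negative half-line, and they are clearly so on the positive one. Raising a lower parameter from $\gamma$ to $\gamma'$ amounts to multiplying the argument by a $\mathrm{Beta}(\gamma,\gamma'-\gamma)$ variable and taking the expectation. This preserves nonnegativity. For $n\ge2$ we have $(n,n+1)\ge(\frac32,2)$ and $(n+1,n+2)\ge(\frac52,4)$ coordinatewise, which proves the lemma. ∎

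**A positive definite basis.** Let $0\le y_1\le\dots\le y_r<1$ be the squares of the $r$ zeros of $C_r$. Set $B_0=1$ and

$$B_i(\tau)=(\tau^2-y_1)\cdots(\tau^2-y_i),\qquad 1\le i\le r.$$

The zeros are symmetric about the origin, so $B_r$ is a positive multiple of $C_r^2$.

We claim that every $B_i$ is positive definite. We use the following case of Cohn & Kumar (2007, Theorem 3.1). Let $p_0,p_1,\dots$ be orthogonal polynomials with positive leading coefficients, and let $\eta_1<\dots<\eta_n$ be the zeros of $p_n$. Then for each $a\le n$, the product $\prod_{i\le a}(y-\eta_i)$ is a nonnegative combination of $p_0,\dots,p_a$.

Write $r=2n+e$ with $e\in\{0,1\}$, and define $p_a$ by $C_{2a+e}(\tau)=\tau^ep_a(\tau^2)$. The $p_a$ are orthogonal polynomials on $[0,1]$. The quoted result shows that

$$Q_a(\tau)=\tau^e\prod_{i\le a}(\tau^2-\eta_i)$$

is a nonnegative combination of the polynomials $C_l$, and so is positive definite. The sequence $(y_i)$ is $\eta_1,\eta_1,\eta_2,\eta_2,\dots$, preceded by a single zero if $e=1$. Each $B_i$ with $i\ge1$ is therefore of the form $Q_a^2$ or $Q_aQ_{a+1}$. This proves the claim.

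**Interpolation.** Let $H_s$ be the complete homogeneous symmetric polynomial of degree $s$, with $H_s=0$ for $s<0$. Newton's interpolation formula in the variable $\tau^2$ gives, for every $n\ge0$,

$$\tau^{2n}=\sum_{i<r}H_{n-i}(y_1,\dots,y_{i+1})B_i(\tau)+B_r(\tau)\sum_{s=0}^{n-r}H_s(y_1,\dots,y_r)\,\tau^{2(n-r-s)}.$$

Multiply by $c_{2n}+c_{2n+1}\tau$ and sum over $n$. The sums converge absolutely on $[-1,1]$, since $\sum_sH_s(y_1,\dots,y_r)=\prod_i(1-y_i)^{-1}$. We get

$$G_z=g+B_rT,\qquad T=\sum_{s\ge0}H_s(y_1,\dots,y_r)\,R_{2r+2s},$$

where $g$ is a nonnegative combination of the polynomials $B_i$ and $\tau B_i$ with $i<r$. By Lemma 7, $T(\tau)\ge T(-1)\ge0$ on $[-1,1]$.

The polynomial $f=g+T(-1)B_r$ is thus positive definite, has degree at most $2r$, and satisfies

$$G_z-f=B_r\cdot\big(T-T(-1)\big)\ge0\quad\text{on }[-1,1].$$

This difference vanishes at $-1$ and at the zeros of $C_r$, hence at every inner product between distinct points of $X$. Since $X$ is a design, $\int f\,d\rho_X=f_0$. Therefore

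$$\int G_z\,d\rho_X=f_0+\frac{1-f(1)}{|X|}.$$

After padding $\phi$ with zeros to width $|X|$, the right-hand side of (7) is exactly $V_X(z)$. ∎

## C Proof of Proposition 4

If $X$ is a tight design of strength $2r+1$, then (5) and (13) give $V_X(z)=O(z^{4r+4})$. This proves the "if" part.

Suppose now that $V_\phi(z)=o(z^{4r+2})$. By (11), for every $x$,

$$\lambda_0(z)^2\big(\beta_0(x)-1\big)+\sum_{l\ge1}\lambda_l(z)^2\beta_l(x)\le V_\phi(z).$$

Hence $\|\phi(x)\|=1$ almost surely, and $\beta_l(x)=0$ for $1\le l\le2r+1$.

For real polynomials $f,g$ in $w=(w_1,\dots,w_d)$, write $[f,g]=(f(\partial)\phi(x))^\top g(\partial)\phi(x)$. Its expectation is $\int_{S^{d-1}} f(iw)g(-iw)\,dw$, which does not depend on $x$. Decompose $g$ into harmonic polynomials times powers of $\|w\|^2$ and use $\Delta\phi=-\phi$. This shows that $[1,g]$ equals its expectation almost surely when $\deg g\le2r+1$.

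Next, $\partial_i[f,g]=[w_if,g]+[f,w_ig]$. Induction on $\deg f$ gives, almost surely,

$$[f,g]=\mathbb E[f,g]\quad\text{and}\quad[w_if,g]=-[f,w_ig]\qquad\text{if }\deg f+\deg g\le2r+1.$$

By linearity these are finitely many identities. Fix $x$ and an outcome for which they all hold.

Let $\mathcal P$ be the space of homogeneous polynomials of degree $r$, with the inner product of $L^2(S^{d-1})$. Its dimension is $p=\binom{d+r-1}r$. The map $f\mapsto f(\partial)\phi(x)$ is an isometry of $\mathcal P$ onto a subspace $E\subset\mathbb R^m$. Define $A_if=\partial_if(\partial)\phi(x)$. The identities above imply

$$A_i:\mathcal P\to E^\perp,\qquad A_i^\top A_j=A_j^\top A_i,\qquad \sum_iA_i^\top A_i=I.$$

We now use the linear algebra behind Cartan's bound on the codimension of flat submanifolds (see Moore, 1972). Choose $A=\sum_i\kappa_iA_i$ of maximal rank, and let $f\in\ker A$. Then $A_jf$ lies in the range of $A$, since otherwise $A+\varepsilon A_j$ would have larger rank for small $\varepsilon\neq0$. On the other hand, $A^\top A_jf=A_j^\top Af=0$. Thus $A_jf=0$ for every $j$, and $f=0$. So $A$ is injective and $m\ge2p$.

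If $m=2p$, then $A:\mathcal P\to E^\perp$ is invertible. The operators $S_j=A_jA^{-1}$ are symmetric because $A^\top A_j$ is. They commute because $A_i^\top A_j=A_j^\top A_i$. Take an orthonormal basis $v_1,\dots,v_p$ of $E^\perp$ with $S_jv_a=\xi_{a,j}v_a$. Since $\kappa^\top\xi_a=1$, we may put $u_a=\xi_a/\|\xi_a\|$.

On homogeneous polynomials of degree $r+1$, the functional $g\mapsto v_a^\top g(\partial)\phi(x)$ annihilates the multiples of every linear form that vanishes at $u_a$. It therefore equals $\gamma_ag(u_a)$ for some real $\gamma_a$. For $f,g\in\mathcal P$, this gives

$$\int_{S^{d-1}}fg=\sum_j(A_jf)^\top A_jg=\sum_{a=1}^p\gamma_a^2f(u_a)g(u_a).$$

If $(f_i)$ is an orthonormal basis of $\mathcal P$, the square matrix $(\gamma_af_i(u_a))$ is thus orthogonal. By rotation invariance, $\sum_if_i(u)^2=p$ on the sphere, so $\gamma_a^2=1/p$. The rows are orthogonal, so the $2p$ points $\pm u_a$ are distinct. Finally, the products $fg$ span, on the sphere, all even polynomials of degree at most $2r$. Hence $\{\pm u_a\}$ is a tight design of strength $2r+1$. ∎

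## D Proof of Theorem 5

The polynomial $f=\sum_{n<2q}c_n\tau^n$ is positive definite, with $f_0=\sum_{n<2q}c_n\sigma_n$. By Lemma 7, $G_z-f=\tau^{2q}R_{2q}\ge0$. Using $\sum_nc_n=1$ and $j_\nu(z)^2=\sum_nc_n\sigma_n$, inequality (7) becomes

$$V_\phi(z)\ge\sum_{n\ge2q}c_n\Big(\frac1m-\sigma_n\Big).$$

Since $\sigma_n\le\sigma_{2q}$ for $n\ge2q$, this proves (8).

In Theorem 1, the terms $1$, $j_\nu(\sqrt2z)$ and $j_\nu(2z)$ are the values of $G_z$ at $1$, $0$ and $-1$. Expanding them and using $\sigma_2=1/d$, we find

$$V_{ORF}(z)=\frac1p\sum_{n\ge4,\ n\text{ even}}c_n(1-d\sigma_n)\ \le\ \frac1p\,\mathbb P(N_z\ge4).$$

Together with (8) for $q=2$, this gives (9) when its constant is nonnegative. Otherwise (9) is trivial. ∎

## E Proof of Theorem 6

The range of $z$ lies within $2z^2\le3d/2$, and $a_{d,1}^2>2d$ by (2). Hence all the $c_n$ are positive.

**Fourier maps.** Suppose that (1) is unbiased. By uniqueness of Fourier transforms, $\frac12\mathbb E\sum_i\alpha_i(\delta_{w_i}+\delta_{-w_i})$ is the uniform measure on the sphere. So, almost surely, $\|w_i\|=1$ whenever $\alpha_i>0$. Moreover, $S=\sum_i\alpha_i$ has mean one, and $\mathbb ES^2\ge1$. Averaging the second moment over the direction of $x-y$ gives

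$$V_\phi(z)\ge\sum_{n\text{ even}}c_n(\mathbb EU_n-\sigma_n),\qquad U_n=\sum_{i,j}\alpha_i\alpha_j(w_i^\top w_j)^n.$$

We have $U_0=S^2$ and $U_2=\|\sum_i\alpha_iw_iw_i^\top\|_F^2\ge S^2/d$. For every even $n$, the diagonal terms give $U_n\ge S^2/p$. Hence

$$V_\phi(z)\ge\sum_{n\ge4,\ n\text{ even}}c_n\Big(\frac1p-\sigma_n\Big). \tag{14}$$

**The variance of $\phi^\star$.** Let $u,u'\in\mathbb R^3$ and $v=(u-u')/\sqrt3$. Put

$$A=\tfrac12(\cos\sqrt2v_1+\cos\sqrt2v_2),\qquad B=\cos v_1\cos v_2.$$

The real inner product of $\psi_\theta(u)$ and $\psi_\theta(u')$ is

$$\frac{A+B}2\cos v_3+\frac{A-B}2\cos\Big(2\theta+\frac{u_3+u_3'}{\sqrt3}\Big).$$

Its mean over $\theta$ is an average of unit-frequency plane waves in $u-u'$, so $\phi^\star$ is unbiased. Its mean square over $\theta$ is

$$\frac{(A+B)^2}4\cos^2v_3+\frac{(A-B)^2}8=\frac{(A\cos v_3)^2+(B\cos v_3)^2}4+\frac12\Big|\frac{Ae^{iv_3}+Be^{-iv_3}}2\Big|^2.$$

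The functions $A\cos v_3$ and $B\cos v_3$ are averages of plane waves over the vertices of two cubes inscribed in $S^2$. The last function is the average over the square antiprism

$$\tfrac1{\sqrt3}\big\{(\pm\sqrt2,0,1),\ (0,\pm\sqrt2,1),\ (\pm1,\pm1,-1)\big\}.$$

By (4), the second moment of one triple is $\int G_z\,d\rho^\star$, where $\rho^\star$ is the average of the measures $\rho_X$ of the cube and the antiprism:

$$16\rho^\star=2\delta_1+\delta_{-1}+5\delta_{1/3}+4\delta_{-1/3}+2\delta_{(\sqrt2-1)/3}+2\delta_{-(\sqrt2+1)/3}.$$

Two distinct triples have independent phases and orthogonal frequencies, so their mixed moment is $G_z(0)$. One copy of the map therefore has second moment

$$\frac3d\int G_z\,d\rho^\star+\Big(1-\frac3d\Big)G_z(0).$$

Put $\gamma_n=4\int\tau^nd\rho^\star$. Direct computation gives

$$\gamma_1=\gamma_3=0,\qquad \gamma_2=\frac43,\qquad\gamma_4=\frac{80}{81},\qquad\gamma_5=\frac{20}{243},\qquad\gamma_6=\frac89.$$

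The even moments decrease, and the formula for $\rho^\star$ shows that $\gamma_n\le1/4$ for odd $n$. On subtracting $j_\nu(z)^2=\sum_n c_n\sigma_n$, the terms $n\le3$ cancel. With $b$ copies we obtain

$$V_{\phi^\star}(z)=\sum_{n\ge4}c_n\Big(\frac{\gamma_n}p-\frac{\sigma_n}b\Big). \tag{15}$$

**Comparison.** Let $\eta=p(1-1/b)\sigma_4=4(b-1)/(d+2)$. The hypothesis reads $0<z^2/d\le\frac34(1-81\eta)$, and in particular $\eta<1/81$. By (14) and (15),

$$p\big(V_{\phi^\star}(z)-V_\phi(z)\big)\le\sum_{n\ge4,\ n\text{ even}}\big[(\gamma_n-1+\eta)c_n+\gamma_{n+1}c_{n+1}\big]. \tag{16}$$

Let $n\ge4$ and $D=d+2n$. Formula (3) and the logarithmic derivative of the product (2) in dimension $D$ give

$$(n+1)\frac{c_{n+1}}{c_n}=\sum_i\frac{2z^2}{a_{D,i}^2-2z^2}\le\frac{z^2}{D-2Dz^2/a_{D,1}^2}<\frac{z^2}d.$$

The last step uses $2Dz^2/a_{D,1}^2<6dD/(D^2-4)<6$ and $D\ge d+8$. Thus $c_{n+1}<\frac3{20}(1-81\eta)c_n$.

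For $n=4$, it follows that $\gamma_5c_5<(\frac1{81}-\eta)c_4$, so the first bracket of (16) is negative. For $n\ge6$, the bracket is at most $(-\frac19+\frac1{81}+\frac3{80})c_n<0$. This proves the strict inequality.

**The case $d=3$, $p=4$.** Write $\tau^4=(\tau^2-\frac19)^2+\frac29\tau^2-\frac1{81}$, and keep only the diagonal terms of the square. This gives

$$U_4\ge\Big(\frac{16}{81}+\frac2{27}-\frac1{81}\Big)S^2=\frac{21}{81}S^2.$$

For even $n\ge6$ we have $\mathbb EU_n\ge1/4\ge\sigma_n$. Every unbiased Fourier map therefore satisfies $V_\phi(z)\ge(\frac{21}{81}-\frac15)c_4$, and the cube attains this bound up to $O(z^{10})$. By (15), $V_{\phi^\star}(z)=(\frac{20}{81}-\frac15)c_4+O(z^{10})$. Since $c_4$ has exact order $z^8$, the ratio tends to $19/24$. ∎
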